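# SFBD Flow on Singular Data: Exact Convergence Exponents without Finite Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The γ-SFBD algorithm (Lu, Lo and Yu, 2025) learns a distribution from samples corrupted by Gaussian noise. Its guarantee bounds the characteristic-function error of the best of $K$ iterates by a multiple of $\sqrt{M/(\gamma K)}$, where $M$ is the KL divergence from the data to the initialization. For manifold or fractal data, $M$ is typically infinite. We replace $M$ by a smaller quantity that stays finite for such data, and the best iterate by the last one. We then show that the geometry of the data governs the rate. For every boundedly supported distribution, averaging the iterates gives error at most $(\gamma K)^{-(1+\theta)/2+o(1)}$, where $\theta\in[0,1]$ is a unique-continuation index. When $M=\infty$, this exponent is exact for non-pluripolar data, for data on algebraic sets, and for distributions on the line whose orthogonal polynomials have a regular decay rate. Every exponent in $[1/2,1]$ occurs. For the first two classes, the last iterate has the same exact exponents, $1$ and $1/2$.

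## 1 INTRODUCTION

When clean training data are scarce or sensitive, a diffusion model can be fitted to noisy samples instead (Daras et al., 2024). One family of methods denoises the samples with the current model and retrains on the output (Rozet et al., 2024; Bai et al., 2024). Stochastic forward–backward deconvolution (SFBD; Lu, Wu and Yu, 2025) belongs to this family. Lu, Lo and Yu (2025) introduced its damped version γ-SFBD and the continuous limit, SFBD flow. They proved that characteristic functions converge at rate $\sqrt{M/(\gamma K)}$.

At the population level, these methods are damped forms of the Richardson–Lucy, or nonparametric EM, iteration (Richardson, 1972; Lucy, 1974). Their continuous limit is a Fisher–Rao flow (Yan et al., 2024). For finite $M$, an $O(1/K)$ bound on the likelihood gap of EM goes back to the inequalities of Csiszár and Tusnády (1984); see also Aubin-Frankowski et al. (2022). SFBD-OMNI (Lu, Yu and Lo, 2025) and DiffEM (Hosseintabar et al., 2025) treat general corruptions. DiffEM also converges linearly if the clean divergence is assumed to be at most a multiple of the noisy one. For singular optima, Chizat (2022) proves an $O(\log K/K)$ objective gap for entropic mirror descent, with lower bounds for sparse examples. Gupta and Mukherjee (2026) prove the corresponding upper bound for the Fisher–Rao flow of a Gaussian mixture likelihood.

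Through Pinsker's inequality, these sublinear bounds give at most the exponent $1/2$ for characteristic functions. When $M=\infty$, that route cannot give more, because the noisy marginals never converge at a faster polynomial rate (Lemmas 3 and 6).

In this paper, we show that the characteristic functions can nevertheless converge much faster, and we identify the property of the data that controls their speed. Section 3 removes the finite-entropy hypothesis. Section 4 proves the faster rates, and Section 5 proves matching lower bounds. The table gives the resulting exponents $a$ in $(\gamma K)^{-a}$ for singular data, with a uniform initialization on a ball that contains the support in its interior. The earlier guarantee is vacuous in every row.

| Data | Averaged iterates | Last iterate |
|---|---|---|
| Arbitrary, with index $\theta$ | between $\frac{1+\theta}{2}$ and $1$ | between $\frac{2+\theta}{4}$ and $1$ |
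| Non-pluripolar, e.g. Cantor dust | exactly $1$ | exactly $1$ |
| Algebraic, e.g. on a sphere or subspace | exactly $\frac12$ | exactly $\frac12$ |
| On the line, e.g. $\sum_j2^{-j}\delta_{j^{-\beta}}$, with $\theta=\frac1{1+2\beta}$ | exactly $\frac{1+\theta}{2}$ | between $\frac{2+\theta}{4}$ and $\frac{1+\theta}{2}$ |

## 2 PRELIMINARIES

This section recalls the iteration and its existing guarantee, and fixes our measure of speed.

**Deconvolution by γ-SFBD.** Let $p$ be the data distribution on $\mathbb R^d$, let $h$ be the density of $\mathcal N(0,\tau I)$, and let $g=p*h$. Write $q_k$ for the model at iteration $k$ and $g_k=q_k*h$. The backward SDE with the exact score of $q_k$ samples the posterior under the prior $q_k$. Started from $g$, it therefore outputs the law $r_kq_k$, where

$$r_k(x)=\int h(y-x)\frac{g(y)}{g_k(y)}\,dy .$$

Refreshing a fraction $\gamma_k\in(0,1]$ of the denoised samples gives

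$$q_{k+1}=(1-\gamma_k)q_k+\gamma_kr_kq_k=(1+\gamma_kf_k)\,q_k,\qquad f_k:=r_k-1. \tag{1}$$

We allow any schedule with $S_K:=\sum_{k<K}\gamma_k\to\infty$. A constant step gives $S_K=\gamma K$.

**The Existing Guarantee.** Let $\Phi_\mu$ be the characteristic function of $\mu$, and let $M=D_{\rm KL}(p\|q_0)$. For a constant step, Proposition 1 of Lu, Lo and Yu (2025) gives

$$\min_{1\le k\le K}|\Phi_p(u)-\Phi_{q_k}(u)|\le e^{\tau|u|^2/2}\Big(\frac{2M}{\gamma K}\Big)^{1/2}. \tag{2}$$

There, $q_0$ is the empirical law of the clean samples, so $M=\infty$ unless $p$ is carried by those samples. Giving $q_0$ a density does not help when $p$ is singular.

**Pooling and Exponents.** The *pooled iterate* is the average $\bar q_K=S_K^{-1}\sum_{k<K}\gamma_kq_k$. It needs no extra denoising. Indeed, by (1), the law of all denoised samples produced so far is $\bar q_K+(q_K-q_0)/S_K$.

Fix any frequency radius $u_0>0$ and set

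$$\mathcal E(\mu)=\sup_{|u|\le u_0}|\Phi_p(u)-\Phi_\mu(u)| .$$

Let $a_{\rm last}$ be the supremum of all $a$ with $\mathcal E(q_K)=O(S_K^{-a})$. Define $a_{\rm pool}$ in the same way from $\bar q_K$.

## 3 SFBD WITHOUT FINITE ENTROPY

In this section, we extend (2) to data with $M=\infty$. The iteration tilts its initialization:

$$q_K=e^{V_K}q_0,\qquad V_K=\sum_{k<K}\log(1+\gamma_kf_k).$$

The potential $V_K$ can be tested against any distribution near $p$. This suggests replacing $M$ by

$$M(S)=\inf_\nu\Big\{D_{\rm KL}(\nu\|q_0)+\frac{S}{2\tau}W_2^2(p,\nu)\Big\}\le M,$$

where $W_2$ is the quadratic Wasserstein distance.

**Proposition 1.** *For all $p$, $q_0$, $K\ge1$ and $u\in\mathbb R^d$, we have $D_{\rm KL}(g\|g_K)\le M(S_K)/S_K$ and*

$$|\Phi_p(u)-\Phi_{q_K}(u)|\le e^{\tau|u|^2/2}\Big(\frac{2M(S_K)}{S_K}\Big)^{1/2}.$$

*If $m_2=\int|x|^2dp$ is finite, the following also hold.*

*(a) If $q_0\ge\eta\,\mathcal N(0,\tau I)$ with $\eta>0$, then $M(S)\le\log\frac1\eta+\frac{m_2}{2\tau}+\frac d2\log(1+S)$.*

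*(b) The iterates converge weakly to $p$ if and only if $\operatorname{supp}p\subseteq\operatorname{supp}q_0$.*

Proofs are in Appendix A. This one combines the classical EM inequalities with a smoothed comparator, a device used by Chizat (2022) and by Gupta and Mukherjee (2026). Part (b) shows that the exact iteration cannot recover a general $p$ from a purely empirical initialization. By part (a), a small Gaussian component is enough to repair this.

## 4 FASTER RATES FROM UNIQUE CONTINUATION

We now improve the exponent $1/2$. The data may be singular, but we take them to be bounded, as images are.

**Assumption 1.** Both $p$ and $q_0$ are supported in $\Omega=\{x\in\mathbb R^d:|x|\le R\}$, and $q_0\ge\eta\,{\rm Unif}(\Omega)$ for some $\eta>0$.

For example, $q_0$ may be a mixture of the clean empirical law and the uniform law.

**The Continuation Index.** For an entire function $G$ on $\mathbb C^d$, let $\|G\|_*=\sup_z|G(z)|e^{-|z|^2/\tau}$. Define $\theta$ as the supremum of all $t\in[0,1]$ for which there is a constant $C$ with

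$$\max_\Omega G\le C\Big(\int G\,dp\Big)^t\qquad\text{whenever }\|G\|_*\le1\text{ and }G\ge0\text{ on }\Omega. \tag{3}$$

With $0^0=1$, the value $t=0$ is always admissible. The index measures how well smallness on the data spreads to the rest of $\Omega$. It depends on neither the initialization nor the step sizes.

**Proposition 2.** *Under Assumption 1, for every $\varepsilon>0$ there is a constant $C$, independent of the step sizes, such that the following hold whenever $S_K\ge1$.*

*(a) $\mathcal E(\bar q_K)\le C\,S_K^{-(1+\theta)/2+\varepsilon}$.*

*(b) $\mathcal E(q_K)\le C\,S_K^{-(2+\theta)/4+\varepsilon}$.*

*(c) $\mathcal E(q_K)\le C\,S_K^{-1+\varepsilon}$ if $p$ is not pluripolar.*

Here $p$ is *pluripolar* if some plurisubharmonic function on $\mathbb C^d$, not identically $-\infty$, equals $-\infty$ at $p$-almost every point.

The proof studies the linearized potential $U_K=\sum_{k<K}\gamma_kf_k$, which is entire. Up to factors $S_K^{o(1)}$, its norm is at most $\sqrt{S_K}$, it is bounded above on $\Omega$, and its mean under $p$ is nonnegative. Inequality (3) then bounds it by $S_K^{(1-\theta)/2}$. An exact identity expresses the pooled error through the values of $U_K/S_K$ at complex points, up to a smaller term.

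**Computing the Index.** Call $p$ *algebraic* if a nonzero real polynomial vanishes on its support. For $d=1$, let $\omega_n$ be the minimum of $\int P^2dp$ over real monic polynomials of degree $n$. This is the squared norm of the $n$th monic orthogonal polynomial. We say that $p$ has *decay rate* $\beta\in[0,\infty]$ if

$$\frac{\log(1/\omega_n)}{2n\log n}\longrightarrow\beta .$$

**Proposition 3.** *Let $p$ be supported in $\Omega$.*

*(a) If $p$ is not pluripolar, then $\theta=1$.*

*(b) If $p$ is algebraic, then $\theta=0$.*

*(c) If $d=1$ and $p$ has decay rate $\beta$, then $\theta=1/(1+2\beta)$.*

*(d) For $0<\beta<\infty$, the distribution $\sum_{j\ge1}2^{-j}\delta_{j^{-\beta}}$ has decay rate $\beta$.*

Many singular distributions fall under (a). A measure on the line with finite logarithmic energy gives no mass to polar sets (Ransford, 1995, Ch. 3). Applying this one coordinate at a time shows that a product of such measures gives no mass to pluripolar sets. Thus (a) covers products of self-similar Cantor measures of arbitrarily small positive dimension. It also covers every $p$ with a nonzero absolutely continuous part.

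## 5 EXACT CONVERGENCE EXPONENTS

In this section, we bound the speed from the other side. The bounds hold for each individual distribution in the stated classes.

**Proposition 4.** *Suppose Assumption 1 holds.*

*(a) If $M=\infty$, then $a_{\rm last}\le1$ and $a_{\rm pool}\le1$. If also $d=1$ and $p$ has decay rate $\beta$, both exponents are at most $\frac{1+\beta}{1+2\beta}$, read as $\frac12$ when $\beta=\infty$.*

*(b) Let $p$ be algebraic and supported in the interior of $\Omega$, and let $q_0$ have a bounded density. For every $\varepsilon>0$ there are $c,S_*>0$, independent of the step sizes, such that*

$$\min\{\mathcal E(q_K),\mathcal E(\bar q_K)\}\ge c\,S_K^{-1/2-\varepsilon}\qquad\text{whenever }S_K\ge S_* .$$

Propositions 2–4 together give our main conclusion.

**Corollary 1.** *Let $p$ be singular with respect to Lebesgue measure and supported in the interior of $\Omega$. Let $q_0$ be a distribution on $\Omega$ whose density is bounded above and away from zero. For every schedule with $S_K\to\infty$:*

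1. *If $p$ is not pluripolar, then $a_{\rm last}=a_{\rm pool}=1$.*
2. *If $p$ is algebraic, then $a_{\rm last}=a_{\rm pool}=\frac12$.*
3. *If $d=1$ and $p$ has decay rate $\beta$, then $a_{\rm pool}=\frac{1+\beta}{1+2\beta}$.*

*In all three cases $a_{\rm pool}=(1+\theta)/2$, and every value in $[\frac12,1]$ occurs.*

Dimension therefore does not determine the rate. Data on a sphere of dimension $d-1$ have exponent $1/2$, while Cantor dust of dimension near zero has exponent $1$.

**SFBD Flow.** Under Assumption 1, the map $q_k\mapsto f_kq_k$ is Lipschitz in total variation, by (7) below. Hence (1) converges to SFBD flow on bounded time intervals as $\gamma\to0$. The quantitative bounds in Propositions 1, 2 and 4(b) are uniform in the step sizes. They therefore hold for the flow, with $S_K$ replaced by time.

## 6 DISCUSSION

The guarantee (2) extends to the last iterate and to data of infinite entropy. Its exponent $1/2$ is exact for algebraic data and can be improved for every bounded distribution with $\theta>0$.

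Like (2), our results concern the population iteration with exact posterior sampling. The constants in Proposition 2 are not explicit and depend on $p$, $d$, $R$, $\tau$, $\eta$, $u_0$ and $\varepsilon$. Two questions remain for data that are pluripolar but not algebraic. We do not know whether $(1+\theta)/2$ is exact outside case 3 of Corollary 1, or whether the last iterate always matches the pooled one.

## A THEORETICAL RESULTS

We rescale so that $\tau=1$, which changes neither $\theta$ nor $\beta$. Write $F_k=D_{\rm KL}(g\|g_k)$. Lemmas 5 and 6 do not involve the iteration and are proved in Appendix A.6.

### A.1 Proof of Proposition 1

Fix $\nu$ with $D_{\rm KL}(\nu\|q_0)$ and $W=W_2(p,\nu)$ finite. If there is no such $\nu$, the bounds are trivial. Let $(X_0,X)$ be an optimal coupling of $p$ and $\nu$, and let $Y=X_0+Z$ with $Z\sim h$ independent. Compare the law of $(X,Y)$ with $q_0(dx)h(y-x)dy$. The chain rule, convexity and data processing give $F_0\le D_{\rm KL}(\nu\|q_0)+W^2/2<\infty$.

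The joint law $q_k(dx)h(y-x)\frac{g(y)}{g_k(y)}dy$ has marginals $r_kq_k$ and $g$. Its divergence from $q_k(dx)h(y-x)dy$ is $F_k$. By the chain rule and data processing,

$$F_k\ge D_{\rm KL}(r_kq_k\|q_k)+D_{\rm KL}\big(g\,\|\,(r_kq_k)*h\big).$$

Convexity and (1) now give

$$F_{k+1}\le F_k-\gamma_kD_{\rm KL}(r_kq_k\|q_k). \tag{4}$$

In particular, $\log(g/g_k)\in L^1(g)$ for every $k$.

Jensen's inequality under the density $h(\cdot-X_0)$ gives, almost surely,

$$\log r_k(X)\ge\int h(y-X_0)\log\frac{g(y)}{g_k(y)}\,dy-\tfrac12|X-X_0|^2 .$$

Take expectations, use $\log(1-\gamma+\gamma r)\ge\gamma\log r$, and sum over $k$. Since $F_k$ is nonincreasing,

$$\int V_K\,d\nu\ge S_K\big(F_K-W^2/2\big). \tag{5}$$

As $\int e^{V_K}dq_0=1$, the Donsker–Varadhan inequality bounds the left side by $D_{\rm KL}(\nu\|q_0)$. Hence $F_K\le M(S_K)/S_K$. Pinsker's inequality then gives

$$e^{-|u|^2/2}|\Phi_p(u)-\Phi_{q_K}(u)|\le\int|g-g_K|\le\sqrt{2F_K}.$$

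For (a), take $\nu=p*\mathcal N(0,tI)$ with $t=1/(1+S)$. Then $W^2\le dt$, and convexity gives

$$D_{\rm KL}(\nu\|q_0)\le\log\tfrac1\eta+\tfrac12(m_2+dt-d-d\log t).$$

Adding $Sdt/2$ proves the claim.

For (b), necessity follows from $q_K\ll q_0$. For sufficiency, approximate $p$ in $W_2$ by a finitely supported law on $\operatorname{supp}p$. Replace each atom by $q_0$ conditioned on a small ball around it. This gives laws $\nu$ of finite divergence from $q_0$ with $W$ arbitrarily small. Thus $M(S)/S\to0$, and Lévy's continuity theorem applies. ∎

### A.2 Estimates Along the Trajectory

Assumption 1 is in force from now on. Constants $c,C>0$ may change between lines. They do not depend on the iteration, the polynomial degree or the step sizes, except where a rate is assumed for contradiction. Put $s_k=1+S_k$.

We write $X_k\lessapprox s_k^{a}$ if $X_k\le C_\varepsilon s_k^{a+\varepsilon}$ for every $\varepsilon>0$. Since $s_{k+1}\le2s_k$, comparison with an integral shows that $X_k\lessapprox s_k^{-a}$ implies $\sum_{k<K}\gamma_kX_k\lessapprox s_K^{1-a}$ for $a\le1$.

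Let $\|\cdot\|_\ell$ be the norm of $L^\ell(h)$. For laws $\mu,\nu$ on $\Omega$, define the moment distance by

$$\mathfrak m(\mu,\nu)^2=\sum_{\alpha\in\mathbb N^d}\frac{\Delta_\alpha^2}{\alpha!},\qquad\Delta_\alpha=\int x^\alpha\,d(\mu-\nu).$$

We also set

$$\psi_k=\frac{g-g_k}{h},\quad\varphi_k=\frac{g-g_k}{g_k},\quad\chi_k^2=\int\frac{(g-g_k)^2}{g_k},\quad D_k=\int f_k^2\,dq_k,\quad\lambda_k=\max_\Omega|f_k| .$$

The formula $f_k(z)=\int\varphi_k(y)e^{z\cdot y-z\cdot z/2}h(y)\,dy$ extends $f_k$ to an entire function. By Cauchy–Schwarz,

$$|f_k(z)|\le\|\varphi_k\|_2\,e^{|z|^2/2}. \tag{6}$$

**Lemma 1.**

*(i) On $\Omega$, both $r_k$ and $1+\gamma_kf_k$ lie in $[c,C]$. Also $\int V_k\,dp\ge0$. If $V_k$ is $L$-Lipschitz on $\Omega$ with $L\ge1$, then $\max_\Omega V_k\le d\log L+C$.*

*(ii) For each finite $\ell$, the quantities $\mathfrak m(p,q_k)$, $\|\psi_k\|_\ell$, $\|\varphi_k\|_\ell$, $\|f_k\|_*$ and $\lambda_k$ are $\lessapprox s_k^{-1/2}$. The quantities $\chi_k^2$, $\|f_k^2\|_*$ and $\sum_{j\ge k}\gamma_jD_j$ are $\lessapprox s_k^{-1}$.*

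*(iii) We have $\int U_K\,dp=\sum_{k<K}\gamma_k\chi_k^2\ge0$ and $\|U_K\|_*\lessapprox s_K^{1/2}$. Moreover, $\max_\Omega U_K\lessapprox1$ and $\max_\Omega|\nabla(U_K-V_K)|\lessapprox1$.*

*Proof.* (i) Every law $\mu$ on $\Omega$ satisfies

$$e^{-R|y|-R^2/2}\le\frac{(\mu*h)(y)}{h(y)}\le e^{R|y|}. \tag{7}$$

Hence $c\le r_k\le C$ and $|\nabla r_k|\le C$ on $\Omega$, and $F_k$ and $\|\varphi_k\|_2$ are bounded. The derivations of (4) and (5) need only $F_0$ and $W$ to be finite. Taking $\nu=p$ gives $\int V_k\,dp\ge S_kF_k\ge0$.

For $x\in\Omega$ and $t\le1$, we have $q_0(B(x,t))\ge ct^d$. With $t=1/L$, this gives $1=\int e^{V_k}dq_0\ge ce^{V_k(x)-1}L^{-d}$.

(ii) The bounds above show that $V_k$ is $Cs_k$-Lipschitz on $\Omega$. By (i), $\max_\Omega V_k\le d\log s_k+C$, and so $F_k\lessapprox s_k^{-1}$. Pinsker's inequality and Lemma 6(i)–(ii) bound $\mathfrak m(p,q_k)$ and $\|\psi_k\|_\ell$.

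Since $\varphi_k=\psi_kh/g_k$, Hölder's inequality and (7) bound $\|\varphi_k\|_\ell$. The bounds on $f_k$ and $f_k^2$ follow from (6), and $\chi_k^2=\int\psi_k\varphi_kh$. Finally, $r_k\le C$ implies

$$D_{\rm KL}(r_kq_k\|q_k)=\int(r_k\log r_k-r_k+1)\,dq_k\ge cD_k .$$

Thus (4) gives $\sum_{j\ge k}\gamma_jD_j\le CF_k$.

(iii) We have $\int f_k\,dp=\int g\varphi_k=\chi_k^2$. Summing the bounds on $\|f_k\|_*$ bounds $\|U_K\|_*$. By (i), on $\Omega$,

$$0\le\gamma_kf_k-\log(1+\gamma_kf_k)\le C\gamma_kf_k^2. \tag{8}$$

The gradient of the middle expression has norm at most $C\gamma_k|f_k||\nabla f_k|$. By Cauchy's estimates, this and the right side of (8) are at most $C\gamma_k\|f_k\|_*^2$, whose sum is $\lessapprox1$. The bound on $\max_\Omega V_K$ completes the proof. ∎

**The Error Identity.** We have $g-g_k=g\varphi_k-(g-g_k)^2/g_k$ and

$$h(y-x)e^{iu\cdot y}=h(y-x-iu)\,e^{iu\cdot x-|u|^2/2}.$$

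Taking Fourier transforms therefore yields

$$\Phi_p(u)-\Phi_{q_k}(u)=\int e^{iu\cdot x}f_k(x+iu)\,p(dx)-e^{|u|^2/2}\int e^{iu\cdot y}\frac{(g-g_k)^2}{g_k}\,dy .$$

Set $\rho=R+u_0$. This identity and its weighted average over $k$ give

$$\mathcal E(q_K)\le\sup_{|z|\le\rho}|f_K|+C\chi_K^2,\qquad S_K\,\mathcal E(\bar q_K)\le\sup_{|z|\le\rho}|U_K|+C\sum_{k<K}\gamma_k\chi_k^2. \tag{9}$$

### A.3 Results Related to the Continuation Index

The next lemma uses the standard series construction of pluripotential theory.

**Lemma 2.** *If $p$ is not pluripolar, there is $c_0\in(0,1)$ such that every polynomial $P$ of degree at most $n$, with $n\ge1$, satisfies*

$$p\big\{|P|\ge c_0^n\max\nolimits_\Omega|P|\big\}\ge c_0 .$$

*Proof.* Suppose the claim fails for $c_0=\exp(-2^j)$ for each $j\ge1$. Let $P_j$ and $n_j$ be witnesses, normalized by $\max_\Omega|P_j|=1$. The functions $v_j=n_j^{-1}\log|P_j|$ are plurisubharmonic. They are locally uniformly bounded above by Fact 1 of Appendix A.6. Since $\max_\Omega v_j=0$, Fact 2 shows that they are bounded in $L^1_{\rm loc}$.

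Let $v=\sum_j2^{-j}v_j$. On each ball, the partial sums decrease once a common upper bound is subtracted from the $v_j$. Hence $v$ is plurisubharmonic and locally integrable. By Borel–Cantelli, $p$-almost every $x$ has $v_j(x)<-2^j$ for all large $j$. Thus $v=-\infty$ $p$-almost everywhere, a contradiction. ∎

**Proof of Proposition 3.** (a) Let $\|G\|_*\le1$. Apply Lemma 2 to its Taylor polynomials and use Lemma 5(ii). For all $n\ge1$,

$$\max_\Omega|G|\le C^n\Big(\int|G|\,dp+n^{-n/2}\Big).$$

Lemma 5(i) gives (3) for every $t<1$.

(b) If $P$ vanishes on the support, a small multiple of $P^2$ violates (3) for every $t>0$.

(c) Let $\pi_n$ attain $\omega_n$. Its roots can be taken in $\Omega=[-R,R]$, since projecting a root onto $\Omega$ does not increase its distance from any point of $\Omega$. Then $\|\pi_n^2\|_*\le C^nn^n$, while Chebyshev's bound for monic polynomials gives $\max_\Omega\pi_n^2\ge c^n$. If $t>0$ is admissible in (3), then $c^nn^{-n}\le C(\omega_nn^{-n})^t$. Hence $\theta\le1/(1+2\beta)$.

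For the converse, let $\beta<\infty$ and $0<\varepsilon<1/4$. Take a nonzero $G$ as in (3), and write $\max_\Omega G=G(x_0)=e^{-L}$. After multiplying $G$ by a fixed small constant, we may assume that $L$ is large. All $o(\cdot)$ terms below refer to $L\to\infty$ and are uniform in $G$.

Set $\rho_1=L^\varepsilon$ and $\rho_2=L^{1/2-\varepsilon}$. Let $z_1,\dots,z_m$ be the zeros of $G$ in the disc $|z-x_0|<\rho_1$, with multiplicity. Jensen's formula gives $m\log(\rho_2/\rho_1)\le L+(\rho_2+R)^2$, so

$$m\log L\le\frac{(1+o(1))L}{1/2-2\varepsilon}. \tag{10}$$

On this disc, factor $G=BH$, where $B$ is the Blaschke product of these zeros and $H$ has no zeros. Then $|H(x_0)|\ge e^{-L}$, and the maximum principle gives $\log|H|\le A:=(\rho_1+R)^2=o(L)$. Harnack's inequality for $A-\log|H|$ shows that $\log|H|\ge-(1+o(1))L$ on $\Omega$. Each Blaschke factor has modulus at least $|x-z_i|/(2\rho_1)$. Therefore

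$$G(x)\ge e^{-(1+o(1))L}(2\rho_1)^{-m}\prod_{i\le m}|x-z_i|\qquad(x\in\Omega).$$

Since $G\ge0$ on $\Omega$, its nonreal zeros come in conjugate pairs, and its zeros in $(-R,R)$ have even order. Project all the $z_i$ onto $\Omega$. Only $\pm R$ can then have odd multiplicity. Multiplying by at most two factors $|x\mp R|/(2R)\le1$ shows that $\prod_i|x-z_i|\ge cP(x)^2$ on $\Omega$, for a real monic $P$ of degree $n\le m/2+1$.

We have $\omega_n\ge c\,n^{-2(\beta+\varepsilon)n}$ for all $n$, and $2n\log n\le(m+2)\log L$. Integrating against $p$ and using (10),

$$\log\frac1{\int G\,dp}\le L\Big(1+\frac{\beta+2\varepsilon}{1/2-2\varepsilon}+o(1)\Big).$$

As $\varepsilon$ is arbitrary, every $t<1/(1+2\beta)$ is admissible.

(d) Let $x_j=j^{-\beta}$. The polynomial $\prod_{i\le n}(x-x_i)$ shows that $\omega_n\le(n!)^{-2\beta}$.

Conversely, every monic $P$ of degree $n$ satisfies

$$1=\sum_{j\le n+1}\frac{P(x_j)}{\prod_{i\le n+1,\,i\ne j}(x_j-x_i)} .$$

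For $i,j\le n+1$, we have $|x_i-x_j|\ge\min(\beta,1)\,i^{-\beta}|i-j|/(n+1)$. Also $\prod_{i\ne j}|i-j|\ge n!/2^n$. Each denominator therefore has modulus at least $c^nn^{-\beta n}$. With a smaller $c$, so does some $P(x_j)$. That point has mass at least $2^{-n-1}$, so $\omega_n\ge c^nn^{-2\beta n}$. ∎

### A.4 Proof of Proposition 2

We use the following consequence of (3) and Lemma 5(iii). If $G_k\ge0$ on $\Omega$, $\int G_k\,dp\lessapprox s_k^{a}$ and $\|G_k\|_*\lessapprox s_k^{b}$, then for every fixed $\rho$,

$$\sup_{|z|\le\rho}|G_k|\lessapprox s_k^{\theta a+(1-\theta)b}. \tag{11}$$

To see this, apply both results to $G_k/(C_\varepsilon s_k^{b+\varepsilon})$ with an admissible $t\ge\theta-\varepsilon$.

**Part (a).** Let $A_K=\max(0,\max_\Omega U_K)$ and $G_K=A_K-U_K$, which is nonnegative on $\Omega$. By Lemma 1(iii), $\int G_K\,dp\le A_K\lessapprox1$ and $\|G_K\|_*\lessapprox s_K^{1/2}$. Thus (11) gives

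$$\sup_{|z|\le\rho}|U_K|\lessapprox s_K^{(1-\theta)/2}. \tag{12}$$

Since $\sum_{k<K}\gamma_k\chi_k^2\lessapprox1$, part (a) follows from (9).

**Growth of $D_k$.** For the other two parts we may assume that $s_K$ exceeds a fixed constant, because $\mathcal E\le2$. By Lemma 1(ii), $r_{k+1}\le2$ on $\Omega$ once $s_k$ is large. For such $k$, we claim that

$$D_{k+1}\le(1+\gamma_k\lambda_k)D_k. \tag{13}$$

For real $v\in L^2(q_k)$, let $b_v=((vq_k)*h)/g_k$ be its posterior mean, and define

$$(\mathcal Av)(x)=\int h(y-x)\frac{g(y)}{g_{k+1}(y)}b_v(y)\,dy .$$

Then $\langle\mathcal Av,w\rangle_{L^2(q_k)}=\int\frac g{g_{k+1}}b_vb_wg_k$, so $\mathcal A$ is symmetric and positive semidefinite. Since $b_v^2\le b_{v^2}$,

$$\langle\mathcal Av,v\rangle_{L^2(q_k)}\le\int v^2r_{k+1}\,dq_k\le2\int v^2dq_k .$$

Hence $I-\gamma_k\mathcal A$ has norm at most one on $L^2(q_k)$.

From $g_{k+1}-g_k=\gamma_kb_{f_k}g_k$ we obtain the exact relation $f_{k+1}=(I-\gamma_k\mathcal A)f_k$. Thus $\int f_{k+1}^2dq_k\le D_k$. As $q_{k+1}\le(1+\gamma_k\lambda_k)q_k$, this proves (13).

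Let $J=\{k<K:s_k\ge s_K/2\}$. Then $\sum_{k\in J}\gamma_k\ge s_K/2-1$. By Lemma 1(ii),

$$\sum_{k\in J}\gamma_kD_k\lessapprox s_K^{-1},\qquad\text{and so}\qquad D_{k_0}\lessapprox s_K^{-2}\ \text{ for some }k_0\in J. \tag{14}$$

**Part (b).** Sum (13) from $k_0$ to $K-1$. By (14) and $\lambda_k\lessapprox s_k^{-1/2}$, we get $D_K\lessapprox s_K^{-3/2}$. Lemma 6(iii) transfers this bound to $p$:

$$\int f_K^2\,dp\le D_K+C\|f_K^2\|_*\,\mathfrak m(p,q_K)^{1-\varepsilon}\lessapprox s_K^{-3/2}.$$

Apply (11) to $f_K^2$ with $a=-3/2$ and $b=-1$. This gives $\sup_{|z|\le\rho}|f_K|\lessapprox s_K^{-(2+\theta)/4}$, and (9) proves (b).

**Part (c).** Here $\theta=1$ by Proposition 3(a). By (12), Cauchy's estimates and Lemma 1(iii), $V_k$ is $L_k$-Lipschitz on $\Omega$ with $1\le L_k\lessapprox1$. Lemma 1(i) gives $V_k\le T_k:=d\log L_k+C$ on $\Omega$, where we take $C\ge1$. Since $\int V_k\,dp\ge0$, Markov's inequality yields

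$$p\{T_k-V_k>2T_k/c_0\}\le c_0/2 .$$

Let $P$ have degree at most $n$, with $\max_\Omega|P|=1$. By Lemma 2 and the last display, some $x\in\Omega$ satisfies both $|P(x)|\ge c_0^n$ and $V_k(x)\ge-2T_k/c_0$. Fact 1 and Cauchy's estimates give $|\nabla P|\le C^n$ on $\Omega$. For a large constant $C_1$, we therefore have $|P|\ge c_0^n/2$ and $V_k\ge V_k(x)-1$ on $\Omega\cap B(x,C_1^{-n}/L_k)$. Integrating over this set shows that every polynomial of degree at most $n$ satisfies

$$\max_\Omega|P|\le C^nL_k^C\,\|P\|_{L^2(q_k)} .$$

Apply this to the Taylor polynomials of $f_k$. Since $\|f_k\|_*\le C$, Lemma 5(ii) gives $\lambda_k\le C^nL_k^C(\sqrt{D_k}+n^{-n/2})$ for all $n\ge1$. By Lemma 5(i), $\lambda_k\le C_\varepsilon L_k^CD_k^{(1-\varepsilon)/2}$. Now use $L_k\lessapprox1$ and $x^{1-\varepsilon}\le s^\varepsilon(x+1/s)$. For every $\varepsilon>0$, we obtain

$$\lambda_k\le C_\varepsilon s_k^\varepsilon\big(\sqrt{D_k}+s_k^{-1}\big). \tag{15}$$

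Inserting (15) into (13) gives

$$\sqrt{D_{k+1}}\le\sqrt{D_k}+C_\varepsilon s_k^\varepsilon\gamma_k\big(D_k+s_k^{-2}\big).$$

Sum from $k_0$ to $K-1$ and use (14) to get $\sqrt{D_K}\lessapprox s_K^{-1}$. Then (15) gives $\lambda_K\lessapprox s_K^{-1}$. Lemma 5(iii) extends this bound on $f_K$ to $|z|\le\rho$, and (9) proves (c). ∎

### A.5 Results Related to the Lower Bounds

**Lemma 3.** *If $M=\infty$, then for every $\kappa>0$, neither $\mathfrak m(p,\bar q_K)$ nor $\mathfrak m(p,q_K)$ is $O(s_K^{-1/2-\kappa})$.*

*Proof.* We may take $\kappa<1/2$. By convexity of $\mathfrak m(p,\cdot)$, the rate for $q_K$ would imply the same rate for $\bar q_K$. Assume the latter. We show that $M<\infty$.

The identity $\varphi_k=\frac hg(\psi_k+\psi_k\varphi_k)$ gives

$$\sum_{k<K}\gamma_k\varphi_k=\frac hg\Big(S_K\frac{g-\bar q_K*h}{h}+\sum_{k<K}\gamma_k\psi_k\varphi_k\Big).$$

By Hölder's inequality, (7), Lemma 6(i) and Lemma 1(ii), the $L^2(h)$ norm of the right side is $\lessapprox s_K^{1/2-\kappa}$. As in (6), it follows that $\|U_K\|_*\lessapprox s_K^{1/2-\kappa}$.

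For $j\ge1$, let $K$ and $K'$ be the first indices with $s_K\ge2^j$ and $s_{K'}\ge2^{j+1}$. Jensen's inequality gives

$$\int(V_{K'}-V_K)\,dq_K\le\log\int e^{V_{K'}-V_K}dq_K=0 .$$

By (8), Lemma 6(iii) and Lemma 1(ii),

$$\begin{aligned}\int(U_{K'}-U_K)\,dq_K&\le C\sum_{K\le k<K'}\gamma_k\int f_k^2\,dq_K\\&\le C\sum_{K\le k<K'}\gamma_k\Big(D_k+\|f_k^2\|_*\,\mathfrak m(q_k,q_K)^{1-\varepsilon}\Big)\lessapprox s_K^{-1/2}.\end{aligned}$$

By Lemma 6(iii) and the improved bound on $\|U\|_*$, replacing $q_K$ by $p$ on the left changes the integral by $\lessapprox s_K^{-\kappa}$. Thus

$$\sum_{K\le k<K'}\gamma_k\chi_k^2=\int(U_{K'}-U_K)\,dp\le C2^{-j\kappa/2}.$$

Summing over $j$ shows that $\int U_K\,dp$ is bounded over all $K$. Since $V_K\le U_K$ on $\Omega$,

$$D_{\rm KL}(q_K\|q_0)=\int V_K\,dq_K\le\int U_K\,dp+C\|U_K\|_*\,\mathfrak m(p,q_K)^{1-\varepsilon},$$

which is bounded for small $\varepsilon$. By Proposition 1(b), $q_K\to p$ weakly. Lower semicontinuity of the divergence gives $M<\infty$. ∎

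The next lemma turns this into a statement about fixed frequencies. Controlling high moments by interpolation follows Wu and Yang (2020), who treat finitely supported laws.

**Lemma 4.** *Let $\mu$ be a law on $\Omega$, let $\Delta_\alpha=\int x^\alpha d(p-\mu)$, and let $\delta=\sup_\alpha|\Delta_\alpha|/\alpha!$. For every small $\varepsilon>0$,*

$$\delta\le C\,\mathcal E(\mu)^{1-\varepsilon}\qquad\text{and}\qquad\mathfrak m(p,\mu)\le C\,\mathcal E(\mu)^{\frac{1+2b}{2+2b}-\varepsilon},$$

*with $C$ independent of $\mu$. The value $b=0$ is always allowed. If $d=1$ and $p$ has decay rate $\beta$, so is every $b\in(0,\beta)$.*

*Proof.* The entire function $\Phi_p-\Phi_\mu$ is bounded by $2e^{R|z|}$, and its Taylor coefficients are $i^{|\alpha|}\Delta_\alpha/\alpha!$. Lemma 5(iii) and Cauchy's estimates on the unit polydisc give the first bound.

For the second, split the series for $\mathfrak m^2$ at degree $2n$. The terms with $|\alpha|\le2n$ contribute at most $C^n\delta^2(2n)!$. Since $|\Delta_\alpha|\le2R^{|\alpha|}$, the others contribute at most $C^n/(2n)!$. For $b=0$, this proves

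$$\mathfrak m(p,\mu)\le C^n\big(\delta n^n+n^{-(1+2b)n}\big)\qquad(n\ge1). \tag{16}$$

Now let $d=1$ and $0<b<\beta$, so that $\omega_n\le Cn^{-2bn}$. Put $\Delta^*=\max_{i\le2n}|\Delta_i|\le\delta(2n)!$. Let $t_1,\dots,t_{2n}\in\Omega$ be the roots of $\pi_n^2$, and let $Q_i=\prod_{l\le i}(x-t_l)$. For $j>2n$, Newton's interpolation formula reads

$$x^j=\sum_{i<2n}c_iQ_i(x)+c_{2n}(x)\,\pi_n(x)^2 .$$

The $c_i$ are divided differences of $x^j$, so $|c_i|\le\binom jiR^{j-i}$ on $\Omega$ for all $i\le2n$.

We have $|\int Q_i\,d(p-\mu)|\le(1+R)^i\Delta^*$. In particular, $\int\pi_n^2\,d(p+\mu)\le2\omega_n+(1+R)^{2n}\Delta^*$. The binomial theorem then gives

$$|\Delta_j|\le(1+2R)^j(\Delta^*+2\omega_n).$$

The terms with $j>2n$ thus contribute at most $C^n(\Delta^*+2\omega_n)^2/(2n)!$ to $\mathfrak m^2$. This proves (16) for such $b$. In both cases, Lemma 5(i) and the bound on $\delta$ finish the proof. ∎

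**Proof of Proposition 4.** (a) Suppose either sequence has error $O(S_K^{-a})$ with $a>\frac{1+b}{1+2b}$, where $b$ is allowed in Lemma 4. Then its moment distance from $p$ is $O(s_K^{-1/2-\kappa})$ for some $\kappa>0$. This contradicts Lemma 3. Take $b=0$ for the first claim, and let $b\uparrow\beta$ for the second when $\beta>0$.

(b) We use a Cramér–Rao argument. Let $P$ be a nonzero real polynomial of least degree that vanishes on $\operatorname{supp}p$. By minimality, some coordinate derivative $\partial P$ does not vanish identically there. With $\zeta=R^2-|x|^2$, we thus have $\int\zeta(\partial P)^2dp>0$.

Let $\mathbb E_k$ denote expectation under the density proportional to $e^{V_k}$ on $\Omega$. The density of $q_0$ is bounded above and below, so this law and $q_k$ are within constant factors of each other. By the moment convergence in Lemma 1(ii), $\mathbb E_k[\zeta(\partial P)^2]\ge c$ once $s_k$ is large.

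By Lemma 1 and Cauchy's estimates,

$$\max_\Omega\big(|\partial V_k|+|\partial^2V_k|\big)\le C\sum_{j<k}\gamma_j\|f_j\|_*\lessapprox s_k^{1/2}.$$

Set $w=\zeta\,\partial P$, which vanishes on the boundary of $\Omega$. Integration by parts gives

$$\mathbb E_k[\zeta(\partial P)^2]=-\mathbb E_k\big[P\,(\partial w+w\,\partial V_k)\big],$$

$$\mathbb E_k\big[w^2(\partial V_k)^2\big]=-\mathbb E_k\big[\partial(w^2\,\partial V_k)\big]\lessapprox s_k^{1/2}.$$

By Cauchy–Schwarz, $\int P^2dq_k\ge c_\varepsilon s_k^{-1/2-\varepsilon}$ once $s_k$ is large.

For large $s_K$, the indices in $J$ carry at least a third of the weight of $\bar q_K$. Hence the same lower bound holds for $\int P^2d\bar q_K$. Finally, $\int P^2dp=0$, so Lemma 4 gives $\int P^2d\mu\le C\mathcal E(\mu)^{1-\varepsilon}$ for every law $\mu$ on $\Omega$. Taking $\mu=q_K$ and $\mu=\bar q_K$ proves (b). ∎

### A.6 Auxiliary Results

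We use three classical facts.

**Fact 1** (Bernstein–Walsh inequality; Klimek, 1991, Ch. 5). For a closed ball $B\subset\mathbb R^d$ of positive radius and $\rho>0$, there is $C$ such that $\sup_{z\in\mathbb C^d,\,|z|\le\rho}|P|\le C^n\max_B|P|$ for all polynomials of degree at most $n$.

**Fact 2** (Hörmander, 1994, Thm. 3.2.12). A sequence of subharmonic functions on a connected open set that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$.

**Fact 3** (hypercontractivity; Nelson, 1973). Let $H_\alpha$ be the Hermite polynomials, with $\|H_\alpha\|_2^2=\alpha!$. For $2\le\ell<\infty$, we have $\|\sum_\alpha c_\alpha H_\alpha\|_\ell^2\le\sum_\alpha(\ell-1)^{|\alpha|}c_\alpha^2\,\alpha!$.

In the two lemmas below, $\varepsilon>0$ is any sufficiently small number.

**Lemma 5.**

*(i) Let $a\ge0$, $b>0$ and $0\le\delta\le C$. If $X\le C^n(\delta n^{an}+n^{-bn})$ for all $n\ge1$, then $X\le C_\varepsilon\delta^{b/(a+b)-\varepsilon}$.*

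*(ii) If $\|G\|_*\le1$, its Taylor coefficients satisfy $|G_\alpha|\le e^{|\alpha|}/\sqrt{\alpha!}$. On any fixed complex ball, $G$ is within $C^nn^{-n/2}$ of its Taylor polynomial of degree $n$.*

*(iii) If $\|G\|_*\le1$ and $B,\rho$ are as in Fact 1, then $\sup_{|z|\le\rho}|G|\le C_\varepsilon(\max_B|G|)^{1-\varepsilon}$.*

*Proof.* (i) It suffices to treat small $\delta>0$. Take the least $n$ with $n^{(a+b)n}\ge1/\delta$. As $\delta\to0$, we have $(a+b)n\log n=(1+o(1))\log(1/\delta)$ and $n=o(\log(1/\delta))$. Substitution gives the claim.

(ii) Cauchy's estimate with radii $\sqrt{\alpha_i}$ gives $|G_\alpha|\le e^{|\alpha|}\prod_i\alpha_i^{-\alpha_i/2}\le e^{|\alpha|}/\sqrt{\alpha!}$. Since $\alpha!\ge|\alpha|!/d^{|\alpha|}$, the terms of degree $j$ total at most $C^jj^{-j/2}$ on the ball. Sum over $j>n$.

(iii) By (ii) and Fact 1, $\sup_{|z|\le\rho}|G|\le C^n(\max_B|G|+n^{-n/2})$ for all $n\ge1$. Apply (i) with $a=0$. ∎

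Comparisons like Lemma 6(ii) are known in sharper form (Jung and Gao, 2026; see also Jia et al., 2023). We include a proof of the version needed here.

**Lemma 6.** *Let $\mu,\nu$ be laws on $\Omega$, and put $\psi=(\mu*h-\nu*h)/h$ and $\mathfrak m=\mathfrak m(\mu,\nu)$. With constants independent of $\mu$ and $\nu$:*

*(i) $\|\psi\|_\ell\le C_{\ell,\varepsilon}\,\mathfrak m^{1-\varepsilon}$ for every finite $\ell\ge1$.*

*(ii) $\mathfrak m\le C_\varepsilon\|\psi\|_1^{1-\varepsilon}$, where $\|\psi\|_1=\int|\mu*h-\nu*h|$.*

*(iii) $|\int G\,d(\mu-\nu)|\le C_\varepsilon\|G\|_*\,\mathfrak m^{1-\varepsilon}$ for every entire $G$ with $\|G\|_*<\infty$.*

*Proof.* The Hermite generating function gives $\psi=\sum_\alpha\Delta_\alpha H_\alpha/\alpha!$, so $\|\psi\|_2=\mathfrak m$. For $\Lambda\ge1$, Hölder's inequality and $|\Delta_\alpha|\le2R^{|\alpha|}$ give

$$\sum_\alpha\Lambda^{|\alpha|}\frac{\Delta_\alpha^2}{\alpha!}\le\mathfrak m^{2(1-\varepsilon)}\Big(4\exp\big(dR^2\Lambda^{1/\varepsilon}\big)\Big)^\varepsilon. \tag{17}$$

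Part (i) follows from Fact 3 and (17).

For (ii), interpolation gives $\mathfrak m\le\|\psi\|_1^{1/3}\|\psi\|_4^{2/3}$. By (i), $\mathfrak m^{1+2\varepsilon}\le C\|\psi\|_1$, which is the claim after renaming $\varepsilon$.

For (iii), Lemma 5(ii) and Cauchy–Schwarz give

$$\Big|\sum_\alpha G_\alpha\Delta_\alpha\Big|\le\|G\|_*\Big(\sum_\alpha2^{-|\alpha|}\Big)^{1/2}\Big(\sum_\alpha(2e^2)^{|\alpha|}\frac{\Delta_\alpha^2}{\alpha!}\Big)^{1/2}.$$

Apply (17) with $\Lambda=2e^2$. ∎
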